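# Cartesian Abstraction Is Exact for Unordered Stateful Networks with Arbitrary Timeouts and Replicated Hosts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Middleboxes forget. Alpernas et al. model this by letting a middlebox revert its whole state at once, and they show that safety is undecidable for such networks when the number of hosts is unbounded. A timeout, however, erases only part of the state. We ask how verification changes when forgetting is partial.

We use their model, with unordered channels, and let the table entries of a middlebox that mention the same set of hosts share a timer. We prove that a Cartesian abstraction decides exactly whether a network is safe for all timeout values and all replications of its hosts. For fixed programs and constants, this takes polynomial time.

We then determine how much forgetting is needed. Let packets have d ≥ 2 address fields, let relations have arity at most d+1, and let a revert of level j ∈ {0,…,d} reset the entries that mention at most j hosts. Safety for all replications is EXPTIME-complete if all levels are allowed, EXPSPACE-complete if only level d is missing, and undecidable otherwise. We also give a counterexample to the completeness theorem claimed for whole-state reverts, and prove a replacement.

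## 1 Introduction

Firewalls, proxies and load balancers keep tables that are filled by traffic and emptied by timers. An operator would like a proof of safety to remain valid when hosts are added or timers are retuned. Both changes are hard to handle, because a table indexed by pairs of hosts can store an arbitrary graph, with a timer on every edge.

Alpernas et al. [1] account for timeouts and failures by *reverts*, which return an entire middlebox to its initial state. They give a sound analysis for a fixed set of hosts. They also prove that safety for an unbounded number of hosts is undecidable, even with reverts [1, App. E].

```
lock = do port ? p =>
  if p.type = acquire and not busy
        => busy := true; owner(p.src) := true
  [] p.type = release and p.src in owner
        => busy := false; owner(p.src) := false
  [] not (p.src = p.dst) and p.src in owner and p.dst in owner
        => abort
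  fi od
```

**Fig. 1.** A middlebox that admits one host at a time. All entries are initially false.

Fig. 1 shows that reverts and timeouts differ. Suppose that hosts a, b, c may send any packet. With reverts there is never more than one owner, so the network is safe. If `busy` times out before `owner(a)` does, then b becomes a second owner.

The analysis of [1] reports an error on this network. For a packet from a to b it tracks the triple (`busy`, `owner(a)`, `owner(b)`). An acquire by a gives (T,T,F). A release by c, which is possible in another run, gives (F,T,F). An acquire by b then gives (T,T,T). Hence the completeness theorem for reverting networks [1, Thm. 4] does not hold as stated. Its proof makes one packet and one packet state occur together, whereas the transformer combines two packet states of the same middlebox.

In this example, a false alarm for reverts is a true alarm for timeouts. We ask whether this is a general phenomenon: *which kinds of forgetting make Cartesian abstraction exact, and which make safety decidable for unboundedly many hosts?*

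***Safety for all timeouts and replications.*** We group the entries of a middlebox into *records* according to the set of hosts they mention. With source and destination fields, there is one global record, one record per host, and one record per pair of hosts. Each record has a timer. A *replication* of a network replaces each host that the programs do not name by k clones with the same traffic and configuration. The problem is to decide safety for all k and all timeout values. As in the unordered semantics of [1], channels may reorder and delay packets arbitrarily.

***Our approach.*** The analysis computes the possible contents of each record separately. We prove that every combination of these contents really occurs in some replication. The difficulty is that building one record can overwrite others, since a packet between a and b also reaches the records of a, of b, and the global record. We construct the run backwards. We always treat a record with the fewest hosts, and use fresh clones for all other participants. This avoids every conflict, and the resets that it requires can be produced by deterministic timers.

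Our contributions are the following.

- We prove that Cartesian abstraction over records exactly decides safety for all timeouts and replications. It runs in polynomial time for fixed programs and constants, and it yields a computable bound on the number of clones in a counterexample (Theorem 3).
- We prove a completeness guarantee for the algorithm of [1]. After the programs are padded with assignments that have no effect, each of its alarms is real for some timeouts and some replication (Corollary 2).
- For packets with at least two address fields, we classify all sets of partial-revert levels. Safety for all replications is decidable for exactly two of them, and we determine the complexity of both (Theorem 4).
- We show that the quantification over timeouts matters. For fixed timeouts under which host records last at least as long as pair records, the problem is undecidable (Proposition 2).

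The proofs are in Appendices A and B.

## 2 Middleboxes and Their Records

***Packets.*** Let K be a finite set of *constants*, containing the packet tags and the hosts that programs mention by name. Let H be the finite set of remaining hosts. From now on, "host" means an element of H. A packet has d address fields with values in H ∪ K and a tag in K. The number d is fixed, and d = 2 in the examples of [1].

***Programs.*** We use the language AMDL of [1]. The state of a middlebox is a collection of relations, possibly nullary. On receiving a packet at a port, the middlebox atomically executes one guarded action whose guard holds.

A *term* is a packet field or a constant. A guard is a Boolean combination of equalities between terms and queries `ā in r`, where ā is a tuple of terms. An action is a sequence of assignments `r(ā) := condition`, outputs of packets built from terms, and `abort` commands.

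***Records.*** An *entry* is an expression r(v̄), where v̄ is a tuple of values. A state assigns a truth value to each entry. The *support* supp(x) of an entry or packet x is the set of hosts occurring in it, and its *rank* is the size of its support. Entries of rank greater than d can never be accessed, so we omit them.

**Definition 1 (Record).** For a middlebox m and a set S of at most d hosts, the *record* (m,S) is the set of entries of m whose support is exactly S. Its rank is |S|. A *content* of the record is a truth assignment to these entries.

For example, the record of {a,b} contains both r(a,b) and r(b,a), while r(a,a) belongs to the record of {a}. Two properties follow directly from the syntax.

- **Locality.** Processing a packet p at m reads and writes only records (m,S) with S ⊆ supp(p). Every output has its support inside supp(p).
- **Renaming.** Processing p commutes with injective renamings of the hosts in supp(p).

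The *width* w is the largest number of entries of one middlebox whose supports lie inside one set of at most d hosts. It is bounded in terms of the programs and K, independently of H.

## 3 Network Semantics

***Networks.*** A network N consists of finitely many middleboxes with their initial states, and finitely many channels. Each channel leads to a middlebox port or to hosts. For each channel e, an explicitly given set I_e lists the packets that hosts may inject into e.

A configuration gives the state of every middlebox and a multiset of packets for every channel. A transition either injects a packet of I_e into e, or lets a middlebox remove and process any packet from one of its incoming channels. Executing `abort` ends the run in an error. The network is *safe* if no run does so.

### 3.1 Three Ways to Forget

To *reset* a record is to restore its initial content. Read-only tables, such as access lists or the table of an isolation monitor, are therefore unaffected by resets.

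***Expiry.*** Any record may be reset at any time.

***Timeouts.*** Fix positive integers τ = (τ₀,…,τ_d). Transitions take no time, and arbitrary delays may separate them. A record of rank j is reset exactly when τ_j time units have passed since the last assignment to one of its entries. The reset precedes any transition at that instant.

***Partial reverts.*** A *revert of level j* at m resets all records of m of rank at most j. For F ⊆ {0,…,d}, the *F-reverting* semantics allows reverts with levels in F at any time. The unordered reverting semantics of [1] is the case F = {d}. A *flush* of level j is a revert of level j at every middlebox.

Every run with timeouts or partial reverts is also a run with expiry.

### 3.2 Replicated Networks

For k ≥ 1 or k = ω, the *clones* of a host h are the pairs (h,i) with 0 ≤ i < k. Let π map each clone to its host and fix the constants. A set of clones is *proper* if π is injective on it. A packet, entry or record is proper if its set of hosts is.

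**Definition 2 (Replication).** The network N^k has the middleboxes and channels of N, and the clones as its hosts. A packet p may be injected into e if it is proper and π(p) ∈ I_e. A proper entry has the initial value of its image under π.

By locality, only proper packets ever appear and only proper entries are accessed, so we discard the others. Clones of the same host thus do not address each other. Traffic inside a group of hosts is modelled by putting several members of the group in N (see Corollary 1).

## 4 Abstract Interpretation for Networks with Timeouts

### 4.1 Abstract Interpretation over Records

***Abstract domain.*** A *record fact* ⟨m,S,β⟩ says that (m,S) has content β. A *packet fact* ⟨e,p⟩ says that p is on channel e. There is one further fact, *err*. An abstract element is a set of facts of N.

***Abstract transformer.*** A *step* describes one execution of a middlebox m on a packet p taken from a channel e. Its *premises* are ⟨e,p⟩ and one fact ⟨m,S,β_S⟩ for each S ⊆ supp(p). Its *conclusions* are the new contents of these records and the packet facts for its outputs. If the execution aborts, the only conclusion is *err*.

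Let X₀ consist of the initial record facts and all ⟨e,p⟩ with p ∈ I_e. Obtain X_{n+1} from X_n by adding the conclusions of every step whose premises lie in X_n. The analysis computes

$$\mu(N)=\bigcup_n X_n .$$

We write μ when N is clear. The *height* of a fact of μ is the least n for which it belongs to X_n.

**Proposition 1.** The set μ can be computed in time 2^{O(w)}·poly(|N|). In particular, the time is polynomial when the programs and constants are fixed.

### 4.2 Soundness and Completeness

A proper fact of N^k is *derivable* if its image under π belongs to μ. It inherits the height of that image.

**Theorem 1 (Soundness).** Under expiry, every fact that holds in a reachable configuration of N^k is derivable. If N^k is unsafe, then *err* ∈ μ.

The converse holds for arbitrary combinations of facts. A *goal* consists of finitely many derivable record facts of N^ω, at most one per record, and a finite multiset of derivable packet facts. A configuration *satisfies* the goal if the records have the stated contents and the channels contain at least the stated packets.

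**Theorem 2 (Product Property).** Every goal is satisfied at the end of a run of N^ω made of injections, steps and flushes. Under expiry, the reachable joint states of the middleboxes of N^ω are exactly those in which every record has a derivable content and only finitely many records differ from their initial contents.

Thus the correlations that the analysis ignores do not exist in N^ω. This gives our main result.

**Theorem 3 (Completeness).** For every network N, the following are equivalent.

1. *err* ∈ μ(N).
2. Some finite replication N^k is unsafe under the {0,…,d}-reverting semantics.
3. Some finite replication N^k is unsafe under some timeouts τ.
4. Some finite replication N^k is unsafe under expiry.

If *err* has height D, one can take k = (2^d+2)^D and τ_j = (k+1)^j.

By item 4, a proof of safety covers every policy for resetting records, including timeouts that differ between middleboxes. An alarm means that some timeouts and some number of clones are unsafe. The deployed values may still be safe.

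***Expiry of single entries.*** If single entries may be reset at arbitrary times, add a rule that derives from ⟨m,S,β⟩ each fact obtained by resetting one entry of β. The equivalence of items 1 and 4 then holds for that semantics.

***Classes of hosts.*** A *uniform family* (N_n) has fixed middleboxes and channels and finitely many host classes, and N_n has n hosts in each class. Membership in the sets I_e and the initial values of entries must be invariant under injective class-preserving renamings, also between different members of the family. One example is a single middlebox with empty tables and n hosts that may send anything.

**Corollary 1.** All members of a uniform family are safe for all timeouts if and only if *err* ∉ μ(N_d). The same holds under expiry and under the {0,…,d}-reverting semantics.

For source and destination fields, it therefore suffices to run the analysis with two hosts per class.

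***The packet effect analysis.*** Let pad(N) be obtained by appending to every action the assignments `r(ā) := ā in r`, for all relations r of the middlebox and all well-sorted tuples ā of terms. These assignments change no entry, and their number does not depend on H.

**Corollary 2.** If the algorithm of [1] reports an error on pad(N), then some replication of N is unsafe under some timeouts.

## 5 How Much Forgetting Is Needed

Theorem 3 uses only d+1 kinds of revert. We now show what happens when any of them is removed. Let SAFE(F) be the following problem: given a network N with relations of arity at most d+1, decide whether N^k is safe under the F-reverting semantics for every finite k.

**Theorem 4.** Fix d ≥ 2 and F ⊆ {0,…,d}. Then SAFE(F) is

1. EXPTIME-complete if F = {0,…,d};
2. EXPSPACE-complete if F = {0,…,d−1};
3. undecidable in every other case.

The lower bounds hold for networks with one middlebox.

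For d = 2, decidability thus depends on two resets: that of the global record alone, and that of the global and host records without the pair records. The whole-state revert of [1] affects only the complexity.

**Proposition 2.** Fix d ≥ 2 and timeouts τ with τ₂ ≤ τ₁. It is undecidable whether all replications of a given network are safe under τ.

The bound on k in Theorem 3 is doubly exponential in the width. For partial reverts this cannot be avoided.

**Proposition 3.** For each n ≥ 1 there is a network of size poly(n) and width 2n+2 such that, under the {0,…,d}-reverting semantics, some replication is unsafe, but N^k is safe whenever k < 2^{2^n−1} − 1.

## 6 Concluding Remarks and Related Work

Over unordered channels, asking for safety under all timeouts and replications leads to a problem that Cartesian abstraction solves exactly. We have not implemented the analysis. We also leave open whether safety for all replications is decidable for a given strictly increasing vector of timeouts.

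***Stateful network verification.*** The model, the use of Cartesian abstraction, and the idea of replaying runs after a revert come from [1]. Our first undecidability construction adapts the one in [1, App. E]. For a fixed set of hosts and no reverts, unordered safety is EXPSPACE-complete, with lower complexity for restricted middleboxes [2]. VMN [3] verifies slices whose size is independent of the network, under restrictions on how middleboxes share state between flows. Theorem 3 needs no such restriction. Klimis et al. [4] model check given software-defined networks whose flow entries time out.

***Cartesian abstraction.*** The record analysis is a relational form of thread-modular verification [5,6] and is close to view abstraction [7]. Fig. 1 adapts the usual lock example for the incompleteness of thread-modular reasoning. Our contribution is to identify semantics for which the abstraction is exact, and to classify the partial reverts that give decidability.

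***Copying runs.*** Supplying each use of a state by a fresh process is the copycat argument of parameterized verification [8,9]. It has also been used for processes with registers [10]. Our fresh clones also resemble the tree unravellings of guarded logic [11], with the packet as the guard. Here the copies write to overlapping records, so they must be scheduled to avoid interference. The ordering by rank provides that schedule.

***Parametric timed networks.*** André et al. [12,13] quantify over both timing parameters and the number of processes. They obtain undecidability in general and decidability for restricted classes, such as local properties of disjunctive networks with one clock per process and no invariants. Our timers are simpler than their clocks, but our states contain writable relations between hosts.

## A Proofs

**Proof of Proposition 1.** Since d is fixed, there are polynomially many packets and records. For each channel and packet there are at most 2^w choices of record premises. Each choice gives at most one step per guarded action. The set μ is the least model of the resulting Horn clauses, and forward propagation computes it in time polynomial in their total size. ∎

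**Proof of Theorem 1.** We use induction on the run. Initial contents and injected packets project into X₀, and a reset restores an initial content. A step of N^k processes a proper packet p, so π is injective on supp(p). By renaming, the step projects to a step of N. The premises of that step are in μ by induction, so its conclusions are in μ. By locality, no other record changes. ∎

**Proof of Theorem 2.** Put B = 2^d+2. Give a fact of height n the weight B^n, and give a goal the total weight of its facts, counted with multiplicity. We prove by induction on W that a goal G of weight W is satisfied after at most W injections, steps and flushes. The empty goal needs none.

*Lifting.* Let f ∈ G have height n > 0, and let S be its set of hosts. Choose a step t of N that has its premises in X_{n−1} and concludes π(f). Let p be the input packet of t. By locality, π(S) ⊆ supp(p).

Define λ on supp(p) as follows. For x ∈ S, put λ(π(x)) = x, which is well defined because S is proper. Map each other host of p to one of its clones that does not occur in G. The image U of λ is proper. By renaming, λ(t) is a step of N^ω that concludes f. We call it a *lifted step for f*.

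A lifted step has at most B−1 premises, all derivable with height less than n. Their total weight is therefore less than the weight of f.

If G has record facts, let j be the least rank among them. There are three cases.

*Case 1: G has record facts, and all those of rank j have height 0.* These facts state initial contents. Remove them, satisfy the remaining goal by induction, and append a flush of level j. The flush establishes the removed facts. It changes neither the channels nor the records of rank greater than j.

*Case 2: some f = ⟨m,S,β⟩ in G has rank j and positive height.* Take a lifted step for f. Obtain G′ by replacing f with the premises of this step, where the input packet is added as an extra copy.

We claim that f is the only fact of G about a record that the step can access. Indeed, suppose that G constrains (m,S′) with S′ ⊆ U. The clones in U∖S do not occur in G, so S′ ⊆ S. Since |S′| ≥ j = |S|, we have S′ = S.

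Consequently G′ has at most one fact per record, and is a goal of smaller weight. Satisfy it by induction and append the lifted step. The step establishes f, changes no other record constrained by G, and consumes only the extra packet.

*Case 3: G has only packet facts.* Choose one of them, f. If its height is 0, remove it, apply induction, and append its injection. Otherwise, replace it by the premises of a lifted step for f. The result is a goal because G has no record facts. Apply induction and append the step.

Each case lowers the weight and appends one event, which completes the induction.

For the second statement, Theorem 1 and the finiteness of runs give one inclusion. For the other, take the non-initial records of the desired state as a goal and satisfy it. Then reset the finitely many other records that are not initial. ∎

**Proof of Theorem 3.** Items 2 and 3 each imply item 4, and item 4 implies item 1 by Theorem 1.

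Assume item 1. Some aborting step has its premises in X_{D−1}. Replace each of its hosts by one of that host's clones. The premises then form a goal of weight at most (B−1)B^{D−1}. By the preceding proof, N^ω has an aborting run with at most k = B^D injections, steps and flushes. Each injection or step involves at most one clone of each host. After renumbering the clones, we obtain a run of N^k, which proves item 2.

To prove item 3, put τ_j = (k+1)^j. Replace every flush of level i in this run by a delay of τ_i, and allow no other delay. We check that each delay has the same effect as the flush it replaces.

- A record of rank j ≤ i has τ_j ≤ τ_i. At the end of the delay it is initial and has no running timer.
- Consider a record of rank j > i with a running timer. By the previous point, the timer was started after the last flush of level at least j, if there is one. All delays since that start have length at most τ_{j−1}. Up to the end of the current delay they total at most kτ_{j−1} < τ_j, so the record is not reset.

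The timed run therefore passes through the same configurations and aborts. ∎

**Expiry of single entries.** The added rule makes the proof of Theorem 1 valid for resets of single entries. In Case 2 of the proof of Theorem 2, the fact f may now come from the added rule. We then replace f by its premise, which concerns the same record and has smaller height, and append the reset of that entry. A flush is a finite sequence of such resets. The equivalence of items 1 and 4 follows as before. ∎

**Proof of Corollary 1.** Every run of (N_d)^k is a run of N_{dk}, once the dk clones in each class are identified with the hosts of that class. So if *err* ∈ μ(N_d), Theorem 3 gives an unsafe member under each of the three semantics.

Conversely, let f ∈ μ(N_n), and let ι be a class-preserving injection from the hosts of f to the hosts of N_d. We show by induction on the height of f that ι(f) ∈ μ(N_d). At height 0 this follows from uniformity. Otherwise, take a step with premises of smaller height that concludes f, and let p be its input. Since |supp(p)| ≤ d, we can extend ι to a class-preserving injection on supp(p). Apply induction to the premises and rename the step.

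If N_n is unsafe, then *err* ∈ μ(N_n) by Theorem 1 with k = 1. Taking f = *err* gives *err* ∈ μ(N_d). ∎

**Proof of Corollary 2.** The algorithm of [1] stores a set of packets for each channel. For each middlebox m and packet p, it also stores a set of *packet states*, which are valuations of the queries of m on p. Its transformer chooses a pending packet p with a stored state v, and any packet p̃ with a stored state ṽ. It executes the program on p under v and applies every assignment to those queries of p̃ that address the assigned entry. It then stores the outputs and the new state of p̃.

Call a packet state of p *good* if it is obtained by evaluating the queries on contents β_S, for S ⊆ supp(p), such that every ⟨m,S,β_S⟩ lies in μ(N). We show that, up to the first reported error, all stored states are good and all stored packets give facts of μ(N). This holds for the initial states and for injected packets.

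If v is good, the execution on p is a step of N with premises in μ(N). Its conclusions are therefore in μ(N). In particular, *err* ∈ μ(N) if the execution aborts.

Otherwise, the padding assigns its final value to every entry with support inside supp(p), and no other entry is assigned. The new state of p̃ thus takes each record S ⊆ supp(p) ∩ supp(p̃) entirely from the conclusions of the step. It takes each of its other records entirely from ṽ. Hence it is good.

A reported error therefore implies *err* ∈ μ(N), and Theorem 3 applies. ∎

## B Complexity and Undecidability

Each network constructed below has one middlebox, which we describe by its guarded actions. Unused packet fields hold a constant. Entries are initially false unless stated otherwise.

### B.1 All Levels: Proof of Theorem 4(1)

With bounded arities, w is polynomial in |N|. Proposition 1 and Theorem 3 give membership in EXPTIME.

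For hardness, we use the fact that alternating polynomial space equals EXPTIME [14]. Encode the configurations of an alternating machine by bit strings of polynomial length. We may assume that each non-final configuration C has two successors s₀(C) and s₁(C), whose bits are given by formulas of polynomial size.

The network has one host x, which injects a packet containing its own address. The global record has two registers Y and Z, and the record of x has a register Y_x. The registers Y and Y_x have validity bits. The actions are as follows.

1. Flip any bit of Z.
2. Copy Z to Y and make Y valid, provided that one of the following holds:
   - Z is an accepting final configuration;
   - Z is existential, Y is valid, and Y is a successor of Z;
   - Z is universal, Y and Y_x are valid, Y = s₀(Z), and Y_x = s₁(Z).
3. If Y is valid, copy it to Y_x and make Y_x valid.
4. Abort if Y is valid and holds the initial configuration.

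By induction on height, a valid register in a fact of μ holds a configuration from which the machine accepts.

Conversely, every such configuration C occurs in a valid Y in some fact of μ, by induction on its acceptance tree. The required successors occur in Y by induction, and hence also in Y_x by action 3. Action 1 sets Z to C without changing Y. Action 2 then applies, because a step may combine any global fact with any host fact.

Thus *err* ∈ μ exactly when the machine accepts. ∎

### B.2 All Levels but the Last: Proof of Theorem 4(2)

Call a record fact or packet fact *low* if its rank is less than d. For a set U of exactly d hosts, the *flow* U consists of the records (m,U) of all middleboxes and the pending packets with support U. Reverts of level less than d do not change it. By locality, it changes only when a packet with support U is injected or processed.

***The algorithm.*** For a set X of low facts, define a Petri net V_U(X) whose markings describe the flow U. It has two complementary places for each entry of the flow, and one place for each pair (e,p) with supp(p) = U. Its initial marking describes the initial flow. Its transitions are:

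- the injections of packets with support U;
- the steps on packets with support U whose low premises lie in X, restricted to their effect on the flow.

A step is *X-enabled* if its low premises lie in X and, when its input has a support U of size d, it can fire at some reachable marking of V_U(X). Let Y₀ consist of the low facts of X₀. Obtain Y_{n+1} from Y_n by adding the low conclusions of all Y_n-enabled steps, and adding *err* if one of them aborts. Let ν be the limit. We show that some replication is unsafe exactly when *err* ∈ ν.

***Soundness.*** Along any run of N^k, two properties hold. Every low fact that holds projects into ν, and every flow U projects to a reachable marking of V_{π(U)}(ν). Injections and reverts preserve both properties. Together they imply that the next step of the run projects to a ν-enabled step, so steps preserve them too. An aborting run therefore gives *err* ∈ ν.

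***Completeness.*** We extend the proof of Theorem 2, now measuring heights by the sequence Y_n. A goal consists of low facts that project into ν, subject to the earlier conditions, and finitely many *flow facts*, at most one per flow.

A flow fact is a triple (U,n,ρ), where U is a proper set of d clones and ρ is a firing sequence of V_{π(U)}(Y_n) from its initial marking. It holds if flow U projects to the final marking of ρ.

Give this flow fact the measure (n,|ρ|+1), and give a low fact of height n the measure (n,0). Order measures lexicographically, and order goals by the multiset extension, which is well founded.

If the goal has low facts, apply Cases 1–3 to them. All flushes have level less than d, so they affect no flow. Neither do injections and steps on packets of rank less than d.

The remaining possibility is that a low fact f of height n+1 has a lifted step whose input has a support U of size d. Since f has rank less than d, the set U contains a fresh clone. The goal therefore has no fact about flow U. Replace f by the low premises of the step and by (U,n,ρ), where ρ leads to a marking that enables the step. All new facts have smaller measure than f. The step changes no other flow, and the argument of Case 2 still excludes conflicts between low records.

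Suppose next that the goal has only flow facts. If all their sequences are empty, the initial configuration satisfies it. Otherwise choose a fact (U,n,ρt), where t is the last transition, and lift t to U. Replace the fact by (U,n,ρ) and the low premises of the lifted transition. All of these have smaller measure. Apply induction and append the lifted transition, which changes no other flow.

Every goal is therefore satisfied by a finite run. If *err* ∈ ν, lift an enabled aborting step. Take as the goal its low premises, together with an enabling flow fact if its input has rank d. This gives an aborting run that uses finitely many clones.

***Complexity.*** The sets Y_n have at most exponential size. Each net has polynomially many places and polynomially bounded arc weights, and testing whether a step is enabled is a coverability question.

We use Rackoff's bound [15]. Consider a net with r places whose arc weights and target entries are at most W, where W ≥ 2. If the target is coverable, then it is covered by a sequence of length at most $W^{2^{O(r\log r)}}$, regardless of the number of transitions. Such a sequence can be guessed one transition at a time in exponential space. By Savitch's theorem, ν is computable in exponential space.

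***Hardness.*** Control-state reachability is EXPSPACE-hard for machines that increment and decrement counters and have no zero tests [16]. As in the Petri net view of [2], we represent counter values by pending packets.

The network has hosts h₁,…,h_d, and the packet with addresses h̄ = (h₁,…,h_d) may be injected. The middlebox has a channel to itself. It stores the control state in relations at_q(x̄), where x̄ is the address tuple of the current packet. Initially, at_{q₀}(h̄) is true.

An injected packet triggers an increment of a counter i, which sends (x̄,i) on the loop. Receiving (x̄,i) triggers a decrement of counter i. The middlebox aborts in the target state. Every flow of a replication runs its own copy of the machine and is never reset. Hence some replication is unsafe exactly when the target is reachable. ∎

### B.3 A Missing Level: Proofs of Theorem 4(3) and Proposition 2

In the remaining cases, some j < d is not in F. Let T be a deterministic Turing machine with a one-way infinite tape, started on blanks, that never moves off the left end. We construct a network that has an unsafe replication exactly when T halts. Tape symbols are stored in relations, and the blank is represented by the absence of any symbol.

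***Case j ≥ 1.*** The hosts are h₁,…,h_{j−1}, a, b. The injected packets have addresses (h₁,…,h_{j−1},a,b) and (h₁,…,h_{j−1},b,a). Write (z̄,x,y) for the addresses of the current packet. Every relation has z̄ as additional arguments, which we suppress. The actions are:

1. If node(x) is false, set node(x), last(x) and head_{q₀}(x).
2. If last(x) is true and node(y) is false, set node(y) and next(x,y), and move last from x to y.
3. If head_q(x) is true, perform the move of T for state q and the symbol at x, placing the head on y. A right move requires next(x,y), and a left move requires next(y,x).
4. Abort if x carries the head in the halting state.

If T halts, build a long enough path from clones of a and b in alternation, and simulate T on it. No revert is needed.

For the converse, the following invariant holds for each z̄.

- The true entries of next join nodes into disjoint simple paths, where an isolated node counts as a path.
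- Clones of a and b that are not nodes carry no true entries.
- The flag last occurs only at right ends of paths.
- Each path either has no head, or is a segment of a reachable configuration of T that contains the head. In the second case, if the path ends in last, that configuration is blank to the right of the segment.

The actions preserve the invariant. In particular, action 2 never joins two existing paths. All accessed entries have rank j or j+1. Since j ∉ F, each revert resets all of them or none, so reverts preserve the invariant too. An abort therefore implies that T halts.

***Proof of Proposition 2.*** Use the same network with j = 1. If T halts, the aborting run above needs no delays.

For the converse, observe that the invariant also survives the deletion of a link, and the deletion of a node together with its links. A pair record is assigned only by action 2, which also assigns to the records of both endpoints. Since τ₂ ≤ τ₁, the link expires no later than either endpoint. Timeouts thus cause only deletions of these two kinds, and an abort implies that T halts. ∎

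***Case j = 0.*** Now every revert resets the global record and all host records. A revert of level 1 may leave stale pair records behind, so the program must clean these before relying on them.

The hosts are a and b, and the injected packets have addresses (a,b) and (b,a). The global record stores a control state, initially *start*. On a packet (x,y), the actions are as follows.

| Control | Guard | Effect | New control |
|---|---|---|---|
| start | true | set node(x), first(x), last(x) | grow |
| grow | last(x), not node(y) | set ptr(x), new(y) | clean |
| clean | ptr(x), new(y) | clear next(x,y), next(y,x) | back₁ |
| back₁ | ptr(x), node(y), next(y,x) | move ptr to y | back₂ |
| back₂ | ptr(x), node(y), next(y,x) | move ptr to y | clean |
| back₁ or back₂ | ptr(x), first(x) | clear ptr(x) | link |
| link | last(x), new(y) | set next(x,y), node(y); clear new(y); move last to y | grow |
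| grow | first(x) | set ptr(x) | q₀ |

From q₀ on, the control holds the state of T and ptr marks its head. A move of the head from x to y requires node(y), together with next(x,y) for a right move or next(y,x) for a left move. The program aborts in the halting state.

Consider a maximal part of a run that contains no revert. It begins with initial global and host records and an arbitrary relation next. We claim that whenever the control is *grow*:

- the nodes are distinct clones v₁,…,v_n that project alternately to a and b;
- first marks only v₁, and last marks only v_n;
- for every proper pair of distinct nodes, next(v_i,v_l) holds exactly when l = i+1.

This is true for n = 1. Suppose that it holds when a new clone y is selected. Then π(y) ≠ π(v_n). The pointer moves only between nodes, so by the claim it visits v_n,…,v₁ in order. It cleans at v_n, v_{n−2}, and so on. These are exactly the nodes that form a proper pair with y. The action *link* then adds next(v_n,y), which establishes the claim for n+1.

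The simulation therefore runs on a true path of blank cells, and it aborts only if T halts. If T halts, enough clones allow a long enough path, with no revert. This completes the proof of Theorem 4. ∎

### B.4 The Number of Clones: Proof of Proposition 3

There is one host x, which injects a packet containing its own address. The global record holds an n-bit number g, initially 0. A host record uses n+2 bits. It is *fresh* (initially), or holds an n-bit number, or is *spent*. There are three actions, each of size polynomial in n.

1. If x is fresh, store g at x and set g to 0.
2. If x holds the number g and g < 2^n−1, increment g and mark x as spent.
3. Abort if g = 2^n−1.

Starting from g = 0, we obtain g = i+1 by obtaining i, storing it at a fresh clone, obtaining i again with other fresh clones, and applying action 2. Hence some replication is unsafe.

Give the number i the weight 2^i−1, and let Φ be the total weight of g and all stored numbers. Action 1 preserves Φ. Action 2 increases both Φ and the number of spent clones by one. A revert of level 0 does not increase Φ and leaves the spent clones unchanged. Any other revert sets both quantities to zero.

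Thus Φ never exceeds the number of spent clones. An abort requires Φ ≥ 2^{2^n−1} − 1, and hence at least that many clones. ∎
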